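\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Qbar}{\overline{Q}}
\newcommand{\Bin}{\operatorname{Bin}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Sample-Size Thresholds for Discrete Model-Based Diffusion With and Without Greedy Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete Model-Based Diffusion (Discrete MBD) optimizes $N$ variables with $K$ categories each in $M$ denoising steps, without training. Every step consults the objective twice: to weight $S_1$ proposals, from which $S_2$ reverse samples are drawn, and to select the best sample. The existing guarantee does not distinguish these two uses, and it needs on the order of $K^N$ evaluations. We ask which of the two does the optimizing, and answer with two sharp thresholds. With selection and $M\gg N$, an explicit linear combination of $S_2$ and $S_1M/N^2$ must reach $\ln N$. Below this threshold the method fails on every problem with a unique minimizer. Above it, with moderate batch sizes, the method solves every well-conditioned separable problem, even if the weights are discarded. The cost falls from order $N^2\ln N$ to nearly $N\ln N$ as $S_2$ crosses an explicit multiple of $\ln N$. Without selection, the threshold is $\ln S_1\cdot\ln\ln\min\{M,S_1\}=(1-1/K)N$. The weights alone therefore need $\exp(\Theta(N/\ln N))$ proposals per step, even with unlimited steps.
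\end{abstract}

\section{Introduction}
\label{sec:intro}

Sampling-based optimization (SBO) is widely used in robotics because it needs only objective values, which can be computed in parallel. Model-Based Diffusion~\cite{pan} organizes this search as a reverse diffusion whose denoiser is a weighted average of samples. Lee, Vielmetti, Wang, and Panagou~\cite{lee} carried the idea over to categorical diffusion~\cite{austin}. Their method, Discrete MBD, performs well on integer programs and multi-robot task allocation.

Discrete MBD has two ingredients. The first is \emph{weighting}, which gives an importance sampling estimate of the reverse transition and connects the method to diffusion models. The second is \emph{selection}, which makes the best sample of each step the next solution. With infinitely many proposals the estimated transition is exact, and weighting alone is enough. With finitely many, it is unclear how much either ingredient contributes. The guarantee in~\cite[Theorem~1]{lee} does not settle this. It covers worst-case objectives, and the success probability that it certifies is at most $S_1M/K^N$.

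Finite-sample effects are better understood in continuous spaces. Yi et al.~\cite{yi} prove convergence rates for SBO with Gaussian smoothing. Closest to our analysis of weighting, Dandapanthula and Boffi~\cite{boffi} consider a Gaussian base distribution and a quadratic reward. They show that guidance with $k$ particles ends within Wasserstein distance $O(\sqrt{\log k})$ of guidance with one particle. For a single round of importance sampling, the required sample size is roughly the exponential of a relative entropy~\cite{chatterjee}, which is $K^N$ for a point mass. In discrete spaces, Kholkin et al.~\cite{kholkin} use related Monte Carlo estimates as training targets and leave a training-free version to future work.

Selection has been studied extensively for evolutionary algorithms. Sharp runtimes are known for mutation-based search on linear functions, along with lower bounds for all functions with a unique optimum~\cite{sudholt,witt}. Non-elitist search with a fixed mutation rate needs logarithmically many offspring to avoid losing its progress~\cite{rowe}. A step of Discrete MBD also resembles the $(1+(\lambda,\lambda))$ genetic algorithm~\cite{ebel}, which mutates heavily and then crosses a good mutant with the current solution. These analyses do not apply directly, because Discrete MBD recombines samples and passes through its noise levels only once. As we show, this single pass gives each ingredient a budget that additional steps cannot increase, or increase only very slowly.

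Our contributions are the following:
\begin{itemize}
\item We find the sharp sample-size threshold of Discrete MBD (Theorem~\ref{thm:select}). The lower bound holds for every objective. The matching upper bound holds for well-conditioned separable objectives at every temperature. To our knowledge, it is the first polynomial guarantee for the method.
\item We bound how far weighting alone can move the output from the uniform distribution, for every objective, schedule, and number of steps (Theorem~\ref{thm:transport}).
\item We show that the leading constant of this bound is attained, which gives the sharp threshold without selection (Theorem~\ref{thm:weight}).
\end{itemize}

\section{Preliminaries}

Let $K\ge2$, $\Xcal=\{0,\dots,K-1\}^N$, and $\theta:=1-1/K$. We write $\xbf_r$ for variable $r$ of $\xbf\in\Xcal$ and $d$ for the Hamming distance. Lipschitz constants on $\Xcal$ refer to $d$. A problem consists of a cost $J:\Xcal\to\mathbb R$ and a feasible set $\mathcal C$. Its target distribution at temperature $\lambda\in(0,\infty]$ is
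\[
p_0(\xbf)\propto\mathbb I\{\xbf\in\mathcal C\}\,e^{-J(\xbf)/\lambda}.
\]
A problem is \emph{$\kappa$-separable} with minimizer $\zbf$ if $\mathcal C=\Xcal$ and $J(\xbf)=\sum_rJ_r(\xbf_r)$, where $J_r(\zbf_r)=0$ and $1\le J_r(k)\le\kappa$ for $k\ne\zbf_r$. The case $\kappa=1$ is $J=d(\cdot,\zbf)$.

\subsection{Categorical Diffusion}

A schedule is a sequence of noise levels $0=\sigma_0<\sigma_1\le\dots\le\sigma_M<1$. Put $\bar\alpha_i:=1-\sigma_i$ and $\beta_i:=1-\bar\alpha_i/\bar\alpha_{i-1}$. The one-step and cumulative transition matrices are
\[
Q_i=(1-\beta_i)I+\tfrac{\beta_i}{K}\mathbf 1\mathbf 1^\top,\qquad
\Qbar_i=\bar\alpha_iI+\tfrac{\sigma_i}{K}\mathbf 1\mathbf 1^\top .
\]
They are symmetric and satisfy $Q_i\Qbar_{i-1}=\Qbar_i$. If a variable has category $j$ at step $i$ and category $y$ at step $0$, its posterior at step $i-1$ is~\cite{austin}
\begin{equation}\label{eq:posterior}
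q_i(k\mid j,y)=\frac{[Q_i]_{jk}[\Qbar_{i-1}]_{ky}}{[\Qbar_i]_{jy}}.
\end{equation}
Our two thresholds concern schedules of the following form.

\begin{assumption}\label{as:schedule}
We have $\bar\alpha_i=a(i/M)$ for a fixed nonincreasing Lipschitz function $a:[0,1]\to(0,1]$ with $a(0)=1$. The slope $\nu:=\lim_{\tau\downarrow0}(1-a(\tau))/\tau$ exists and is positive. We put $\Lambda:=\ln(1/a(1))$.
\end{assumption}

This is the assumption of~\cite{lee} with the slope condition added. The cosine schedule used in their experiments satisfies it, with $\nu\approx0.039$ and $\Lambda=\ln1000$.

\subsection{Discrete Model-Based Diffusion}

Algorithm~\ref{alg:dmbd} restates the method of~\cite{lee}. Its proposal distribution at the current solution $\xbf=\xbf^{(i)}$ is
\[
\phi_i(\ybf\mid\xbf):=\prod_r[\Qbar_i]_{\xbf_r\ybf_r}.
\]
A \emph{reverse sample} $\xbf'$ is drawn in two stages. First, proposal $\ybf^s$ is chosen as its \emph{parent} with probability $w_s$. Then the variables $\xbf'_r\sim q_i(\cdot\mid\xbf_r,\ybf^s_r)$ are drawn independently. The resulting mixture is the estimated reverse transition $\hat p_i$ of~\cite{lee}. Ties and wholly infeasible batches may be handled arbitrarily.

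\begin{algorithm}[t]
\small
\caption{Discrete MBD~\cite{lee}}
\label{alg:dmbd}
Draw $\xbf^{(M)}$ uniformly from $\Xcal$\;
\For{$i=M,\dots,1$}{
Draw i.i.d.\ proposals $\ybf^1,\dots,\ybf^{S_1}\sim\phi_i(\cdot\mid\xbf^{(i)})$\;
\emph{Weight:} set $w_s\propto p_0(\ybf^s)$ with $\sum_sw_s=1$\;
Draw $S_2$ i.i.d.\ reverse samples from $\hat p_i$\;
\emph{Select:} let $\xbf^{(i-1)}$ be the cheapest feasible sample among the proposals and reverse samples\;
}
\Return{$\xbf^{(0)}$}
\end{algorithm}

Either ingredient can be removed. On an unconstrained problem, $\lambda=\infty$ makes the weights uniform. To remove selection, we draw one reverse sample and take it as $\xbf^{(i-1)}$. We call this the \emph{weighted chain}.

In asymptotic statements, $N\to\infty$ while $K$, $a$, $\kappa$, and $\varepsilon\in(0,1)$ stay fixed. The problem and the parameters $M,S_1,S_2,\lambda$ may depend on $N$.

\section{Discrete MBD with Selection}
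\label{sec:select}

The behavior of Algorithm~\ref{alg:dmbd} is governed by
\begin{equation}\label{eq:gamma}
\Gamma:=\frac1K\left(\Lambda S_2+\frac{S_1M}{\nu\theta^2N^2}\right).
\end{equation}
Informally, $\Gamma$ counts the samples in a run that correct a given wrong variable and change nothing else.

\begin{theorem}\label{thm:select}
Let Assumption~\ref{as:schedule} hold, let $M/N\to\infty$, and let $\xbf^{(0)}$ be the output of Algorithm~\ref{alg:dmbd} at any temperature $\lambda\in(0,\infty]$.

(A) If $\Gamma\le(1-\varepsilon)\ln N$, then for every problem and every $\zbf\in\Xcal$,
\[
\Pr\big(d(\xbf^{(0)},\zbf)\le N^{\varepsilon/2}\big)\le N^{-\varepsilon/2+o(1)}.
\]
This remains true for any rule that assigns the weights and any rule that selects one of the samples.

(B) If $\Gamma\ge(1+\varepsilon)\ln N$, $3\le S_2\le N^{o(1)}$, and $S_1=O(S_2)$, then $\Pr(\xbf^{(0)}=\zbf)\to1$ for every $\kappa$-separable problem with minimizer $\zbf$.
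\end{theorem}
\begin{proof}
See Section~\ref{app:select}.
\end{proof}

\textbf{A jump in the cost:} Take $S_1=3S_2$, as in the experiments of~\cite{lee}, and let
\[
S_2^\star:=\frac{K\ln N}{\ln(1/a(1))}.
\]
With $S_2=\lceil(1+\varepsilon)S_2^\star\rceil$, a $\kappa$-separable problem is solved in $O(\omega N\ln N)$ evaluations, where $\omega=M/N$ may diverge arbitrarily slowly. With $S_2\le(1-\varepsilon)S_2^\star$, every problem with a unique minimizer requires
\[
S_1M\ge(\varepsilon-o(1))K\nu\theta^2N^2\ln N .
\]

\textbf{Roles of the two batches:} The first term of~\eqref{eq:gamma} does not contain $M$. Doubling the number of steps doubles the number of reverse samples, but halves the chance that each one changes a given variable. The second term grows with $M$, but only about $M/N$ of the steps have noise low enough for a proposal to change a single variable. On these problems the reverse samples thus act as a local search with a fixed budget, and lowering $a(1)$ enlarges that budget.

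\begin{remark}
The threshold does not depend on $\lambda$. No weighting rule can lower it, and uniform weights attain it. This does not exclude a benefit from the weights on harder problems or when $M=O(N)$.
\end{remark}

\section{Discrete MBD without Selection}
\label{sec:weight}

With one proposal per step, the output of the weighted chain is exactly uniform. The next theorem limits what more proposals can change. It is non-asymptotic and does not need Assumption~\ref{as:schedule}.

\begin{theorem}\label{thm:transport}
There is an absolute constant $C_0$ with the following property. Run the weighted chain with any $N$, $K$, $M$, any schedule, any rule for the weights, and $S_1\ge3$. Put $\ell:=\ln S_1$ and
\begin{equation}\label{eq:B}
B:=\ell\,\ln\!\big(1+\ln\min\{S_1,1/\sigma_1\}\big)+C_0\sqrt{N\ell}.
\end{equation}
Let $f$ be $1$-Lipschitz with mean zero under the uniform distribution. Then $\Ebb f(\xbf^{(0)})\le B$, and for all $\Delta\ge0$,
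\[
\Pr\big(f(\xbf^{(0)})\ge B+\Delta\big)\le e^{-\Delta^2/(24N)}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{app:transport}.
\end{proof}

By Kantorovich duality, the output can be coupled with a uniformly random solution so that the two differ in at most $B$ variables on average. For polynomial $S_1$ this is $O(\sqrt{N\ln N})$, however many steps are taken. The second term of~\eqref{eq:B} is analogous to the Gaussian bound of~\cite{boffi}. The first term comes from the Poisson tails of categorical noise, and it determines the threshold.

\begin{theorem}\label{thm:weight}
Let Assumption~\ref{as:schedule} hold, let $M\to\infty$ and $S_1\ge3$, and let $\xbf^{(0)}$ be the output of the weighted chain. Define
\[
\Gamma':=\ln S_1\cdot\ln\ln\min\{M,S_1\}.
\]

(A) If $\Gamma'\le(1-\varepsilon)\theta N$, then for every problem, temperature, and $\zbf\in\Xcal$,
\[
\Pr\big(d(\xbf^{(0)},\zbf)\le\varepsilon\theta N/2\big)\le e^{-\Omega(N)}.
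\]

(B) If $\Gamma'\ge(1+\varepsilon)\theta N$ and $\lambda\le1/(2\ln S_1)$, then $\Pr(\xbf^{(0)}=\zbf)\to1$ for the unconstrained problem $J=d(\cdot,\zbf)$.
\end{theorem}
\begin{proof}
See Section~\ref{app:weight}.
\end{proof}

\textbf{Trade-off between samples and steps:} By a union bound, (A) implies failure on every problem with $e^{o(N)}$ minimizers. The critical value of $\ln S_1$ is asymptotic to $\theta N/\ln\ln N$ when $M=N^{\Theta(1)}$, and to $\theta N/\ln N$ when $M$ is unlimited. Weighting therefore improves on the $K^N$ samples of plain importance sampling, and even makes the batch size subexponential. Selection reduces it to $O(\ln N)$ on the same problem.

\textbf{Origin of the double logarithm:} At noise level $e^{-u}$, the best of $S_1$ proposals corrects about $(\ln S_1)/u$ variables. While $u$ grows by $du$, the chain inherits a fraction $du$ of these corrections. The gains stop at $u\approx\ln M$, where the schedule ends, or at $u\approx\ln S_1$, where all proposals equal the current solution. Integrating $du/u$ gives $\Gamma'$, which must cover the $\theta N$ variables that start out wrong.

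\section{Conclusions}

We determined how many samples Discrete MBD needs, with and without selection, before it can reliably solve any problem with a unique minimizer. Both thresholds are attained on separable problems. On those problems selection accounts for the efficiency of the method, while weighting alone needs nearly exponential batches.

Some questions remain open. The thresholds are asymptotic for fixed $K$, and we have not tested them at the problem sizes of~\cite{lee}. Theorem~\ref{thm:select} does not treat $M=O(N)$, where a reverse sample may change several variables at once. It would also be useful to identify nonseparable problems on which weighting and selection together provably outperform selection alone.

\section{Appendix}

We begin with five lemmas and then prove the theorems. Let $\Fcal_i$ denote the history before step $i$ is executed. When discussing one step, we condition on $\Fcal_i$, write $\xbf=\xbf^{(i)}$, and let $\xbf'$ be a reverse sample. Given $\zbf$, variable $r$ is \emph{correct} if $\xbf_r=\zbf_r$ and \emph{wrong} otherwise. A sample \emph{repairs} a wrong variable by making it correct, and \emph{spoils} a correct one by making it wrong. We write $D(\xbf):=d(\xbf,\zbf)$ and
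\[
\eta_i:=\frac{\beta_i}{\sigma_i},\qquad
c_i:=\bar\alpha_{i-1}\eta_i=\frac{\sigma_i-\sigma_{i-1}}{\sigma_i},
\]
so that $0\le c_i\le\eta_i\le1$. Under Assumption~\ref{as:schedule}, the ratio $(1-a(\tau))/\tau$ is bounded above and away from zero, and hence
\begin{equation}\label{eq:sched}
\frac{i}{CM}\le\sigma_i\le\frac{Ci}{M},\qquad\beta_i\le\frac CM,\qquad\eta_i\le\frac Ci .
\end{equation}
Constants $C$ may change from line to line and depend only on $K$ and $a$. All $o(1)$ terms are uniform in the step and the current solution. ``With high probability'' means with probability $1-o(1)$.

\subsection{Supporting Lemmas}

The first bound in part (B) below appears in the proof of~\cite[Lemma~2]{lee}.

\begin{lemma}\label{lem:row}
For all categories $j,k,y$:

(A) $\sum_{y'}[\Qbar_i]_{jy'}\,q_i(k\mid j,y')=[Q_i]_{jk}$.

(B) $1-q_i(j\mid j,y)\le\eta_i$ and $1-q_i(j\mid j,j)\le\beta_i$. Thus a reverse sample with parent $\ybf$ changes at most $N\beta_i+\eta_id(\ybf,\xbf)$ variables in expectation.

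(C) $q_i(y\mid j,y)\ge c_i$ if $y\ne j$.
\end{lemma}
\begin{proof}
Part (A) is immediate from~\eqref{eq:posterior}. Summing~\eqref{eq:posterior} over $k\neq j$ gives at most $\beta_i/(K[\Qbar_i]_{jy})$. Since $[\Qbar_i]_{jy}\ge\sigma_i/K$ and $[\Qbar_i]_{jj}\ge1/K$, (B) follows. For $y\ne j$ we have $q_i(y\mid j,y)=\eta_i[\Qbar_{i-1}]_{yy}\ge c_i$.
\end{proof}

The next lemma collects two standard estimates~\cite{blm}. Let $\psi(u):=e^u-1-u$, and note that $\psi(u)\le u^2$ on $[0,1]$.

\begin{lemma}\label{lem:mgf}
(A) Let $\ybf\in\Xcal$ have independent variables with $\Pr(\ybf_r\ne\xbf_r)\le p_r$, and let $F$ be $b$-Lipschitz. Then for $u\ge0$,
\[
\ln\Ebb e^{u(F(\ybf)-\Ebb F(\ybf))}\le\psi(ub)\textstyle\sum_rp_r .
\]
(B) If $Z$ is a sum of independent $[0,1]$-valued random variables and $t\ge1$, then $\Pr(Z>(1+1/t)\Ebb Z+t^2)\le e^{-t}$.
\end{lemma}
\begin{proof}
For (A), scale to $b=1$ and reveal the variables in order. The $r$-th martingale increment $\xi$ of $F$ satisfies $|\xi|\le1$. Its conditional variance is at most its mean squared deviation from its value at $\ybf_r=\xbf_r$, which is at most $p_r$. Now apply $e^{u\xi}\le1+u\xi+\psi(u)\xi^2$ to each increment. For (B), use Markov's inequality and $\Ebb e^{uZ}\le e^{(u+u^2)\Ebb Z}$ with $u=1/t$.
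\end{proof}

\begin{lemma}\label{lem:mono}
For a $\kappa$-separable problem and any $\lambda\in(0,\infty]$,
\begin{equation}\label{eq:mono}
\Pr\big(\xbf'_r=\zbf_r\mid\Fcal_i,\xbf'_{-r}\big)\ge[Q_i]_{\xbf_r\zbf_r},
\end{equation}
where $\xbf'_{-r}$ denotes the other variables. Consequently, step $i$ of the weighted chain spoils at most $N\beta_i$ variables in conditional expectation, and $D(\xbf^{(i)})$ in that chain is stochastically dominated by $\Bin(N,\theta)$.
\end{lemma}
\begin{proof}
By symmetry, the parent $\ybf$ of $\xbf'$ has distribution $\phi_i(\ybf\mid\xbf)\chi(J(\ybf))$, where
\[
\chi(v):=S_1\,\Ebb\left[\frac{e^{-v/\lambda}}{e^{-v/\lambda}+\sum_{s\ge2}e^{-J(\ybf^s)/\lambda}}\right]
\]
is positive and nonincreasing. Condition on $\ybf_{-r}$ and $\xbf'_{-r}$. Let $h(k)$ be the value of $\chi(J(\ybf))$ when $\ybf_r=k$, so that $h$ is largest at $\zbf_r$. By~\eqref{eq:posterior}, the probability that $\xbf'_r=k$ is proportional to $[Q_i]_{\xbf_rk}\,(\Qbar_{i-1}h)(k)$. The second factor equals $\bar\alpha_{i-1}h(k)$ plus a constant, so it is also largest at $\zbf_r$. This gives~\eqref{eq:mono}, and with it the bound on spoiled variables.

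For the last claim, consider a second chain that starts at $\xbf^{(M)}$ and applies $Q_i$ to each variable independently. It stays uniform. The right side of~\eqref{eq:mono} is at least as large for a correct variable as for a wrong one. Revealing the variables one at a time, we can therefore couple the chains so that every variable correct in the second chain is correct in the weighted chain.
\end{proof}

Call a step of Algorithm~\ref{alg:dmbd} \emph{safe} if one of its samples equals the current solution.

\begin{lemma}\label{lem:safe}
Let Assumption~\ref{as:schedule} hold, $\omega:=M/N\to\infty$, and $S_2\ge2$. Then all steps are safe with probability at least $1-M(C/\omega)^{S_2}-o(1)$.
\end{lemma}
\begin{proof}
The first proposal differs from $\xbf$ with probability at most $N\sigma_i\le Ci/\omega$. The steps $i\le\omega^{1/3}$ therefore contribute $o(1)$.

For $i>\omega^{1/3}$, let $n:=(K+2)N\sigma_i+2\ln i$ and
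\[
p:=\phi_i(\xbf\mid\xbf)=(1-\theta\sigma_i)^N\ge e^{-KN\sigma_i}.
\]
Since $\Ebb e^{d(\ybf^s,\xbf)}\le e^{2N\sigma_i}$, we have $\Pr(d(\ybf^s,\xbf)\ge n)\le p/i^2$. The probability that some proposal is at distance at least $n$ while none equals $\xbf$ is thus at most $S_1p(1-p)^{S_1-1}/i^2\le1/i^2$.

If all proposals are within distance $n$, then by Lemma~\ref{lem:row}(B) each reverse sample independently differs from $\xbf$ with probability at most
\[
N\beta_i+\eta_in\le C\max\{1/\omega,(\ln i)/i\}.
\]
For large $\omega$, step $i$ is therefore unsafe with probability at most $i^{-2}+(C/\omega)^{S_2}+(C(\ln i)/i)^2$. Summing over $i>\omega^{1/3}$ finishes the proof.
\end{proof}

Call step $i$ \emph{early} if $i>M/\sqrt N$ and \emph{late} otherwise.

\begin{lemma}\label{lem:sums}
Let Assumption~\ref{as:schedule} hold, $\omega=M/N\to\infty$, and $\theta_N\to\theta$. The sum of $\beta_i$ over all steps, or over the early steps, tends to $\Lambda$. The sum of $\sigma_ie^{-\theta_NN\sigma_i}$ over all steps, or over the late steps, is $(1+o(1))M/(\nu\theta^2N^2)$.
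\end{lemma}
\begin{proof}
The first claim follows by telescoping, since $\beta_i=(1+o(1))\ln(\bar\alpha_{i-1}/\bar\alpha_i)$. For the second, put $v_N(s):=N\sigma_{\lceil\omega s\rceil}$. Then
\[
\frac{N^2}{M}\sum_{i\le I}\sigma_ie^{-\theta_NN\sigma_i}=\int_0^{I/\omega}v_N(s)e^{-\theta_Nv_N(s)}\,ds .
\]
For both ranges of summation, $I/\omega\to\infty$. Moreover, $v_N(s)\to\nu s$ and $s/C\le v_N(s)\le C(s+1)$. By dominated convergence, the integral tends to $1/(\nu\theta^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:select}}
\label{app:select}

Both parts use potential functions, as in the drift analysis of evolutionary algorithms~\cite{drift,lengler}. Let $t:=\ln^2N$ and $D:=D(\xbf)$. The expected number of variables repaired by a reverse sample with parent $\ybf$ is
\[
\mu(\ybf):=\sum_{r\text{ wrong}}q_i(\zbf_r\mid\xbf_r,\ybf_r).
\]
By Lemma~\ref{lem:row}, $\mu(\ybf^s)$ is a sum of independent terms in $[0,\eta_i]$ and has mean $D\beta_i/K$. Call the batch of proposals \emph{regular} if
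\begin{equation}\label{eq:regular}
\max_s\mu(\ybf^s)\le\bar\mu:=(1+1/t)D\beta_i/K+\eta_it^2 .
\end{equation}
By Lemma~\ref{lem:mgf}(B), this fails with probability at most $S_1e^{-t}$.

\begin{proof}[Proof of (A)]
The hypothesis implies $S_2=O(\ln N)$ and $S_1M=O(N^2\ln N)$. Put $h:=t^4$, $H:=N/\ln N$, and
\[
\Psi(\ybf):=\frac1{h+\min\{D(\ybf),H\}}.
\]
For a sample $\ybf$, let $\rho(\ybf):=\max\{0,\Psi(\ybf)/\Psi(\xbf)-1\}\le N$. This vanishes unless $D(\ybf)<H$ and $j:=D-D(\ybf)\ge1$, in which case
\begin{equation}\label{eq:rho}
\rho(\ybf)\le\frac{j}{h+D-j}\le\frac{j(1+j/h)}{h+D}.
\end{equation}
Whichever sample is selected, the ratio $\Psi(\xbf^{(i-1)})/\Psi(\xbf)$ is at most one plus the sum of $\rho$ over all samples.

\textbf{(Step 1)} Consider a proposal $\ybf$. If $D\ge2H$, then $D(\ybf)$ is a sum of independent indicators with mean $\bar\alpha_iD+\sigma_i\theta N\ge2H$. The Chernoff bound gives $\Ebb\rho(\ybf)\le Ne^{-H/4}$.

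If $D<2H$, put $p:=D\sigma_i/K\le H\sigma_i$ and $v:=N\sigma_i$. The numbers of repaired and spoiled variables are independent, with distributions $\Bin(D,\sigma_i/K)$ and $\Bin(N-D,\theta\sigma_i)$. They can equal $b+j$ and $b$ only if $b\le D$, and they do so with probability at most
\[
\frac{p^{b+j}}{(b+j)!}\,\frac{v^b}{b!}\,e^{-\theta\sigma_i(N-4H)}.
\]
We use $(b+j)!\ge b!\,j!$ together with
\begin{align*}
\sum_{b\ge0}\frac{(pv)^b}{(b!)^2}&\le e^{2\sqrt{pv}},\\
\sum_{j\ge1}j\Big(1+\frac jh\Big)\frac{p^j}{j!}&\le\Big(1+\frac1h\Big)pe^{2p}.
\end{align*}
With $\theta_N:=\theta-6H/N-2\sqrt{H/N}$, \eqref{eq:rho} then gives
\[
\Ebb\rho(\ybf)\le(1+1/h)\,\frac{\sigma_i}{K}\,e^{-\theta_NN\sigma_i}.
\]

\textbf{(Step 2)} Consider a reverse sample $\xbf'$. Given a regular batch and the parent, the number $R$ of repaired variables is a sum of independent indicators with mean at most $\bar\mu\le2t^2$. Hence $\Ebb R^2\le(1+2t^2)\bar\mu$. Since $j\le R$ in~\eqref{eq:rho},
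\begin{align*}
\Ebb\rho(\xbf')&\le(1+o(1))\frac{\bar\mu}{h+D}+NS_1e^{-t}\\
&\le(1+o(1))\Big(\frac{\beta_i}{K}+\frac{\eta_i}{t^2}\Big)+NS_1e^{-t}.
\end{align*}

\textbf{(Step 3)} We add these deterministic bounds over all samples and steps. The terms containing $e^{-H/4}$ or $e^{-t}$ contribute $o(1)$. So does $S_2\sum_i\eta_i/t^2=O(1/\ln^2N)$. By Lemma~\ref{lem:sums}, the remaining terms contribute $(1+o(1))\Gamma$. The uniform start satisfies $\Ebb\Psi(\xbf^{(M)})\le1/H+e^{-H/4}\le 2/H$, so
\[
\Ebb\Psi(\xbf^{(0)})\le\frac2H\,e^{(1+o(1))\Gamma+o(1)}\le N^{-\varepsilon+o(1)}.
\]
Markov's inequality at the level $1/(h+N^{\varepsilon/2})$ proves (A).
\end{proof}

\begin{proof}[Proof of (B)]
Since $S_2=O(\Gamma)$, we may pass to a subsequence on which either (i) $S_2=o(\Gamma)$ or (ii) $S_2=\Omega(\Gamma)$. In case (i), \eqref{eq:gamma} and $S_1=N^{o(1)}$ force $\omega=M/N\ge N^{1-o(1)}$, and we have $S_2\ge3$. In case (ii), $S_2=\Omega(\ln N)$. In both cases
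\[
M(C/\omega)^{S_2}=CN(C/\omega)^{S_2-1}\to0,
\]
so by Lemma~\ref{lem:safe} all steps are safe with high probability. Let $V_i:=J(\xbf^{(i)})$ if steps $M,\dots,i+1$ were safe, and $V_i:=0$ otherwise. Then $V_{i-1}\le V_i\le\kappa N$, and it suffices to show that $V_0=0$ with high probability.

\textbf{(Step 1)} Choose $\theta_N\to\theta$ such that $(1-\theta\sigma_i)^{N}\ge e^{-\theta_NN\sigma_i}$ at all late steps. Define
\[
g_i:=\begin{cases}S_2\beta_i/K,& i\text{ early},\\ S_1\sigma_ie^{-\theta_NN\sigma_i}/K,& i\text{ late}.\end{cases}
\]
We claim that
\begin{equation}\label{eq:drift}
\Ebb[V_i-V_{i-1}\mid\Fcal_i]\ge(1-o(1))\frac{g_iV_i}{1+2g_iV_i}.
\end{equation}
Assume $V_i>0$, so that $D\le J(\xbf)=V_i$. For each wrong variable $r$, let $\xbf^{[r]}$ be $\xbf$ with only that variable repaired. If $\xbf^{[r]}$ is sampled, then $V_i-V_{i-1}\ge J_r(\xbf_r)$.

Suppose that each of $S$ i.i.d.\ samples equals $\xbf^{[r]}$ with probability $p_r$. Consider the first sample that equals some $\xbf^{[r]}$, and use $1-(1-p)^S\ge Sp/(1+Sp)$. This shows that the expected decrease is at least
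\begin{equation}\label{eq:first}
\frac{S\sum_rp_rJ_r(\xbf_r)}{1+S\sum_rp_r}.
\end{equation}
At a late step, apply this to the proposals. Here $p_r=(\sigma_i/K)(1-\theta\sigma_i)^{N-1}\ge g_i/S_1$ is the same for all wrong $r$, and~\eqref{eq:drift} follows.

At an early step, condition on the batch and apply~\eqref{eq:first} to the reverse samples, with $p_r=\hat p_i(\xbf^{[r]}\mid\xbf)$. By~\eqref{eq:sched}, $\eta_i\le C/\sqrt N$ and $\sigma_i\ge1/(C\sqrt N)$. For a regular batch, the denominator of~\eqref{eq:first} is therefore at most
\[
1+S_2\bar\mu\le1+2g_iV_i+o(1).
\]
For the numerator, Lemma~\ref{lem:row}(B) and Lemma~\ref{lem:mgf}(B), applied to each $d(\ybf^s,\xbf)$, give
\[
\Pr(\xbf'\ne\xbf)\le N\beta_i+\eta_i(2N\sigma_i+t^2)+S_1e^{-t}=o(1).
\]
Lemma~\ref{lem:mono} then yields
\[
\Ebb p_r\ge\frac{\beta_i}{K}\Pr(\xbf'_{-r}=\xbf_{-r})\ge(1-o(1))\frac{\beta_i}{K}.
\]
Since $p_r\le\eta_i$, irregular batches contribute at most $\beta_iS_1e^{-t}/\sigma_i=o(\beta_i)$ to this mean. Averaging~\eqref{eq:first} over regular batches proves~\eqref{eq:drift}.

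\textbf{(Step 2)} By Lemma~\ref{lem:sums}, $\sum_ig_i=(1+o(1))\Gamma$. All steps have $g_i=O(S_2/N)$, and early steps have $g_i=O(S_2/M)=o(\Gamma/N)$. Fix $\delta>0$ with $(1-\delta)(1+\varepsilon)>1$. In case (ii), take $\delta$ small enough that the early steps contribute more than $\delta\Gamma$ to $\sum_ig_i$. Let $\mathcal I$ be the shortest initial segment of the run with $\sum_{i\in\mathcal I}g_i\ge\delta\Gamma$. In both cases, $\gamma:=\max_{i\in\mathcal I}g_i=o(\Gamma/N)$.

Put $v_*:=N/(S_2\ln N)$ and $\Phi(v):=\ln(v+v_*)+2\gamma v$. This function is increasing and concave, and $\Phi'(v)\ge(1+2\gamma v)/(2v)$ for $v\ge v_*$. By~\eqref{eq:drift}, a step $i\in\mathcal I$ with $V_i\ge v_*$ lowers $\Phi(V_i)$ by at least $g_i/4$ in expectation.

Let $E$ be the event that $V\le v_*$ at the end of $\mathcal I$. Since $V$ never increases,
\[
\Pr(E^c)\,\frac{\delta\Gamma}{4}\le\Phi(\kappa N)-\Phi(0)=o(\Gamma).
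\]
Thus $E$ holds with high probability.

\textbf{(Step 3)} On $E$, every remaining step has $g_iV_i=O(1/\ln N)$. Iterating~\eqref{eq:drift} over these steps gives
\[
\Ebb\big[V_0\,\mathbb I\{E\}\big]\le Ne^{-(1-\delta-o(1))\Gamma}\to0 .
\]
Every nonzero value of $V_0$ is at least one, which proves (B).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transport}}
\label{app:transport}

\begin{proof}
All constants in this proof are absolute, and we take $C_0\ge1$. Since $f\le N$, we may assume $B\le N$ and $\Delta\le N$. In particular, $1\le\ell\le N$. For $v>0$, define
\[
m(v):=\min\Big\{3S_1v,\ \inf_{u>0}\frac{\ell+v\psi(u)}{u}\Big\}.
\]
Then $m(v)$ is nondecreasing and $m(v)/v$ is nonincreasing.

\textbf{(Step 1)} Fix a step and put $v:=N\sigma_i$. Let $F$ be $1$-Lipschitz with mean zero under $\phi_i(\cdot\mid\xbf)$, and let $F^*:=\max_sF(\ybf^s)$. We claim that
\begin{equation}\label{eq:max}
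\ln\Ebb e^{\zeta F^*}\le\zeta m(v)+\zeta^2v,\qquad0\le\zeta\le1 .
\end{equation}
For $u\ge\zeta$, Jensen's inequality and Lemma~\ref{lem:mgf}(A) give
\[
\ln\Ebb e^{\zeta F^*}\le\frac\zeta u\ln\sum_s\Ebb e^{uF(\ybf^s)}\le\frac\zeta u\big(\ell+v\psi(u)\big).
\]
For $u<\zeta$, the same bound evaluated at $\zeta$ gives $\ell+v\psi(\zeta)\le\zeta\ell/u+\zeta^2v$. Finally, $F(\xbf)\le\Ebb d(\ybf^1,\xbf)\le v$, so $F^*\le v+\sum_sd(\ybf^s,\xbf)$ and
\[
\ln\Ebb e^{\zeta F^*}\le\zeta v+S_1v(e^\zeta-1)\le3\zeta S_1v.
\]
Together these prove~\eqref{eq:max}.

\textbf{(Step 2)} Let $f_i(\xbf):=\sum_\ybf\phi_i(\ybf\mid\xbf)f(\ybf)$, so that $f_0=f$. Each $f_i$ has uniform mean zero. It is $\bar\alpha_i$-Lipschitz, because distinct rows of $\Qbar_i$ are at total variation distance $\bar\alpha_i$.

Let $G(\ybf)$ be the mean of $f_{i-1}(\xbf')$ given the parent $\ybf$. By Lemma~\ref{lem:row}(A), the mean of $G$ under $\phi_i(\cdot\mid\xbf)$ is $f_i(\xbf)$. Changing $\ybf_r$ affects only the distribution of $\xbf'_r$, which always puts mass at least $1-\eta_i$ on $\xbf_r$. Hence $G$ is Lipschitz with constant $\bar\alpha_{i-1}\eta_i=c_i$.

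For $0<t\le1/2$, Lemmas~\ref{lem:row}(B) and~\ref{lem:mgf}(A) give
\[
\ln\Ebb\big[e^{tf_{i-1}(\xbf')}\mid\ybf\big]\le tG(\ybf)+t^2c_i\big(v+d(\ybf,\xbf)\big).
\]
The right side is $\zeta$-Lipschitz in $\ybf$, where $\zeta:=t(1+t)c_i\le1$. Its mean under $\phi_i(\cdot\mid\xbf)$ is at most $tf_i(\xbf)+2t^2c_iv$. Whatever the weights are, the parent is one of the proposals, so~\eqref{eq:max} yields
\begin{align*}
\ln\Ebb\big[e^{tf_{i-1}(\xbf')}\mid\Fcal_i\big]\le{}& tf_i(\xbf)+t(1+t)c_im(v)\\
&+5t^2c_iv .
\end{align*}
We have $\sum_ic_iN\sigma_i=N\sigma_M$. For the uniform start, Lemma~\ref{lem:mgf}(A) gives $\ln\Ebb e^{tf_M(\xbf^{(M)})}\le t^2N(1-\sigma_M)$. With $B_0:=\sum_ic_im(N\sigma_i)$, iteration therefore gives
\begin{equation}\label{eq:total}
\ln\Ebb e^{tf(\xbf^{(0)})}\le t(1+t)B_0+5t^2N .
\end{equation}

\textbf{(Step 3)} We show that $B_0\le B$. Since $m(v)/v$ is nonincreasing,
\begin{equation}\label{eq:integral}
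c_im(N\sigma_i)\le\int_{N\sigma_{i-1}}^{N\sigma_i}m(v)\,\frac{dv}{v}.
\end{equation}
For $v\ge\ell$, the choice $u=\sqrt{\ell/v}$ gives $m(v)\le2\sqrt{\ell v}$. The integral over $[\ell,N]$ is thus at most $4\sqrt{N\ell}$. For $v=\ell e^{-w}$ with $w\ge0$, the choice $u=1+w-\ln(1+w)$ gives
\[
\frac{m(v)}{\ell}\le\frac{1+e/(1+w)}{1+w-\ln(1+w)}\le\frac1{1+w}+\frac{C\ln(2+w)}{(1+w)^2}.
\]
Hence, for all $W\ge0$,
\[
\int_{\ell e^{-W}}^{N}m(v)\,\frac{dv}{v}\le\ell\ln(1+W)+C\sqrt{N\ell}.
\]
We apply this in two ways. With $W=\ell$, the remaining integral over $[0,\ell/S_1]$ is at most $3\ell$. With $W=\ln(1/\sigma_1)$, the range covers~\eqref{eq:integral} for all $i\ge2$, and the term $i=1$ is at most $m(N)\le2\sqrt{N\ell}$. The smaller of the two bounds gives $B_0\le B$ for a suitable $C_0$.

Since $B\le N$, the right side of~\eqref{eq:total} is at most $tB+6t^2N$. Letting $t\downarrow0$ bounds the mean. Markov's inequality with $t=\Delta/(12N)$ bounds the tail.
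\end{proof}

\subsection{Proof of Theorem~\ref{thm:weight}}
\label{app:weight}

Put $\ell:=\ln S_1$ and $U:=\ln\min\{M,S_1\}\le\ell$, so that $\Gamma'=\ell\ln U$.

\begin{proof}[Proof of (A)]
We have $\ell=o(N)$, since $U\to\infty$ along any subsequence with $\ell\ge\sqrt N$. By~\eqref{eq:sched}, $1/\sigma_1\le CM$, and therefore
\[
B\le\ell\ln U+C\ell+C_0\sqrt{N\ell}\le(1-\varepsilon)\theta N+o(N).
\]
Apply Theorem~\ref{thm:transport} to $f=\theta N-d(\cdot,\zbf)$ with $\Delta=\varepsilon\theta N/4$.
\end{proof}

\begin{proof}[Proof of (B)]
Now $U\to\infty$ and $N\le2\ell\ln U$. Fix $\delta\in(0,1/2)$ with $(1-\delta)(1+\varepsilon)>1$. Write $D_i:=D(\xbf^{(i)})$ and
\begin{align*}
u_i&:=\ln(1/\sigma_i),& n_i&:=\lfloor(1-\delta)\ell/u_i\rfloor,\\
u_*&:=\ln^2U,& n_*&:=\ell/u_* .
\end{align*}
Along the run, $u_i$ is nondecreasing and starts at a constant. Phase~I consists of the steps with $u_*\le u_i<U/4$, and Phase~II of those with $U/4\le u_i<U/2$. Whenever $u_i<U/2$, we have $c_i\le C/(M\sigma_i)\le Ce^{-U/2}$, so
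\begin{equation}\label{eq:mesh}
u_{i-1}-u_i=-\ln(1-c_i)=(1+o(1))c_i=o(1).
\end{equation}
In particular, the final step has $c_1=1$ and so comes after Phase~II.

\textbf{(Step 1)} Consider a step with $u_i\ge u_*$, and put $n:=\min\{n_i,D_i\}$. Fix a solution $\ybf$ obtained from $\xbf$ by repairing $n$ variables. Then
\[
\phi_i(\ybf\mid\xbf)\ge(\sigma_i/K)^{n_i}e^{-2N\sigma_i}\ge e^{-(1-\delta+o(1))\ell},
\]
so $\ybf$ is among the proposals with high probability. In that case, the proposals that cost more than $\ybf$ have total weight at most $S_1e^{-1/\lambda}\le1/S_1$. With high probability, the parent therefore costs at most $D_i-n$, and so it repairs at least $n$ variables.

By Lemma~\ref{lem:row}(C), the number of variables repaired at step $i$ stochastically dominates
\begin{equation}\label{eq:repair}
\xi\cdot\Bin(\min\{n_i,D_i\},c_i)
\end{equation}
given $\Fcal_i$. Here $\xi$ is an independent indicator with deterministic mean $1-o(1)$.

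For $u\ge u_*$, we have
\begin{equation}\label{eq:spoil}
\sum_{i:\,u_i\ge u}N\beta_i\le2Ne^{-u}\le4\ell e^{-u}\ln U .
\end{equation}
At $u=u_*$ this is $o(n_*)$. By Lemma~\ref{lem:mono}, with high probability at most $n_*$ variables are spoiled from the start of Phase~I to the end of the run, counted with multiplicity. The same lemma shows that with high probability Phase~I starts with at most $\theta N+N^{2/3}$ wrong variables.

\textbf{(Step 2)} In Phase~I, $n_i\le n_*$. By~\eqref{eq:repair}, we can couple the run with independent random variables $Z_i\sim\xi\cdot\Bin(n_i,c_i)$ so that step $i$ repairs at least $Z_i$ variables whenever $D_i\ge n_*$. By~\eqref{eq:mesh}, the sums over Phase~I satisfy $\sum c_i\le U\le\ell$ and
\[
\sum\frac{c_i}{u_i}=(1+o(1))\ln\frac{U}{4u_*}=(1+o(1))\ln U .
\]
Hence $\sum\Ebb Z_i=(1-\delta+o(1))\ell\ln U$. The variance of $\sum Z_i$ is at most $n_*\sum\Ebb Z_i$. By Chebyshev's inequality and the choice of $\delta$, with high probability
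\[
\sum Z_i>\theta N+N^{2/3}+n_* .
\]
The total number of repairs cannot exceed the initial number of wrong variables plus the number spoiled. With high probability, $D_i$ therefore falls below $n_*$ during Phase~I and stays at most $2n_*$ for the rest of the run.

\textbf{(Step 3)} From the start of Phase~II, let $\tilde D_i$ equal $D_i$ until the first time that $D_i>2n_*$, and zero from then on. By Step~2, $\tilde D_i=D_i$ throughout with high probability.

In Phase~II, $n_i\ge\lfloor\ell/U\rfloor\ge\ell/(2U)$. If $D_i\le2n_*$, then $\min\{n_i,D_i\}\ge D_in_i/(2n_*)\ge D_iu_*/(4U)$. Thus~\eqref{eq:repair} and Lemma~\ref{lem:mono} give
\[
\Ebb\tilde D_{i-1}\le\Big(1-\frac{c_iu_*}{8U}\Big)\Ebb\tilde D_i+N\beta_i .
\]
After Phase~II we still have $\Ebb\tilde D_{i-1}\le\Ebb\tilde D_i+N\beta_i$. By~\eqref{eq:mesh}, the $c_i$ of Phase~II sum to at least $U/5$. Together with~\eqref{eq:spoil}, this shows that for $i\in\{0,1\}$,
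\[
\Ebb\tilde D_i\le2n_*e^{-u_*/40}+4\ell e^{-U/4}\ln U=o(\ell/U).
\]

If $M\ge S_1$, then $U=\ell$, so $D_0=0$ with high probability. If $M<S_1$, then $u_1\le\ln(CM)\le2U$. With high probability, the integer $D_1$ is at most $\ell/(4U)$ and hence at most $n_1$. By Step~1, the parent in the final step then equals $\zbf$ with high probability. Since $\Qbar_0=I$, the final reverse sample equals its parent, which proves (B).
\end{proof}

\end{document}
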